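\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kmax}{K_{\max}}

\title{Local Generators with an Almost Maximal Frequency Spectrum\\
for Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequencies of a Quantum Neural Network (QNN) with $R$ qubits and $L$ layers are determined by the eigenvalues of its data encoding generators. Holzer and Turkalj showed that generators made of disjoint $q$-qubit blocks give at most $(4^q-2^q+1)^{RL/q}$ frequencies, which is $13^{RL/2}$ for two-qubit blocks. We determine how much can be gained by letting the local terms overlap. For $R\ge3$ we construct generators with only nearest-neighbour interactions on a line whose frequency spectrum is an interval of exactly $(4^R/2+13)^L$ integers. This is within a factor of two per layer of the bound for unrestricted generators. We then show that interactions of range $O_\eps(L^3)$, independent of $R$, reach a fraction $1-\eps$ of the longest gap-free frequency range attainable with any generators. In particular, finite-range spin chains solve the relaxed turnpike problem of size $2^R$ up to a factor $1-\eps$. Non-commuting terms are necessary: commuting terms on an interaction graph of bounded degree always lose a factor exponential in $RL$. For diagonal terms, commuting Pauli strings and commuting two-qubit terms we find the exact maximal number of frequencies on every graph, and show that the block bound holds on all graphs of degree at most $q-1$.
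\end{abstract}

\section{Introduction}

Many models in Quantum Machine Learning read a real input $x$ by letting a quantum system evolve for time $x$. A univariate Quantum Neural Network (QNN) on $R$ qubits with $L$ layers alternates such evolutions with trainable unitaries $W^{(l)}$ and then measures an observable $O$:
\begin{align}
 f(x)=\langle0|U^\dagger(x)\,O\,U(x)|0\rangle,\qquad
 U(x)=W^{(L+1)}e^{-ixH_L}W^{(L)}\cdots e^{-ixH_1}W^{(1)}.
\end{align}
The Hermitian operators $H_l$ are the \textbf{generators}, $(R,L)$ is the \textbf{shape} and $RL$ is the \textbf{area}. The generators may differ from layer to layer. The function $f$ is a linear combination of exponentials $e^{i\omega x}$ with $\omega$ in the \textbf{frequency spectrum}
\begin{align}\label{eq:spectrum}
 \Omega=\sum_{l=1}^L\Delta\sigma(H_l),
\end{align}
where $\sigma(H)$ is the set of eigenvalues of $H$ and $\Delta S=S-S$ \cite{SSM,HT}.

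Following Holzer and Turkalj \cite{HT}, we measure a frequency spectrum in two ways. One is its size $|\Omega|$. The other is its \textbf{gap-free range}
\begin{align}
 K(\Omega):=\max\{K\in\N_0\mid \Z_K\subseteq\Omega\},\qquad \Z_K:=\{-K,\dots,K\},
\end{align}
which is the relevant quantity for approximating periodic functions.

For a single unrestricted generator, both quantities can be of order $4^R$. The usual way to reach this order is to prescribe all $2^R$ eigenvalues, and the resulting Hamiltonian in general couples all qubits at once. Physical Hamiltonians are sums of local terms, and a chain with interactions of fixed range has only $O(R)$ parameters. We ask how large the frequency spectrum of such a generator can be.

\subsection{Related Work and Our Contribution}

With single-qubit sub-generators, the ternary encoding gives $3^{RL}$ consecutive integer frequencies, which is optimal \cite{STJ,PS,HT}. An unrestricted generator has the largest possible number of frequencies, $4^R-2^R+1$, when its eigenvalues form a Golomb ruler \cite{PS,KSFM}. Between these cases lie the generators of \cite{HT}, which consist of arbitrary sub-generators on \emph{disjoint} blocks of $q$ qubits. Their maximal number of frequencies is
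\begin{align}\label{eq:block}
 (4^q-2^q+1)^{RL/q}.
\end{align}
For fixed $q$, this is an exponentially small fraction of $4^{RL}$. The same paper identifies the best gap-free range of one unrestricted generator with the value of the \textbf{relaxed turnpike problem}: choose $2^R$ integers whose differences contain $\Z_K$ with $K$ as large as possible. It explicitly leaves aside whether the resulting non-separable generators can be realized in hardware. These encoding families are compared numerically in \cite{CHO}.

Huang \cite{Huang} proved that almost every geometrically local Hamiltonian has non-degenerate energy gaps. Locality alone therefore does not limit $|\Omega|$. A genericity statement gives no control over where the frequencies lie, however, and says nothing about $K(\Omega)$. We are not aware of an earlier family of generators on graphs of bounded degree with a gap-free range of order $4^R$.

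We prove three results.
\begin{itemize}
\item[(1)] For $R\ge3$, nearest-neighbour interactions on a line suffice for $\Omega$ to be an interval of $(4^R/2+13)^L$ integers (Theorem~\ref{thm:nn}). The generator is an XX chain with local fields and a single Ising coupling at one end.
\item[(2)] For every $\eps\in(0,1)$, interactions of range $O_\eps(L^3)$ reach a fraction $1-\eps$ of the best gap-free range of \emph{any} QNN of the same shape (Theorem~\ref{thm:range}). The range does not depend on $R$. The result holds although the leading constant of the optimum is unknown.
\item[(3)] Commuting terms on a graph of bounded degree lose a factor exponential in the area (Theorem~\ref{thm:commuting}). For diagonal terms, commuting Pauli strings and commuting two-qubit terms, we find the exact maximal size on every graph. For these classes, \eqref{eq:block} remains an upper bound on all graphs of degree at most $q-1$ (Theorem~\ref{thm:classical}).
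\end{itemize}
Table~\ref{tab:overview} gives an overview.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Terms & Geometry & Result & Source\\
\midrule
one qubit & disjoint & $\max|\Omega|=\max(2K+1)=3^{RL}$ & \cite{STJ,PS,HT}\\
two qubits & disjoint & $\max|\Omega|=\max(2K+1)=13^{RL/2}$ & \cite{HT}\\
$q$ qubits & disjoint & $\max|\Omega|=(4^q-2^q+1)^{RL/q}$ & \cite{HT}\\
\midrule
classical type & degree $\le q-1$ & $|\Omega|\le(4^q-2^q+1)^{RL/q}$ & Theorem~\ref{thm:classical}\\
commuting & line, range $2$ & $\max|\Omega|^{1/L}=\Theta(\rho^R)$, $\rho\approx3.803$ & Theorem~\ref{thm:classical}\\
commuting & degree $\le q-1$ & $|\Omega|\le4^{RL}(1-4^{-q})^{RL/q^2}$ & Theorem~\ref{thm:commuting}\\
non-commuting & line, range $2$, $R\ge3$ & $|\Omega|=2K+1=(4^R/2+13)^L$ is attained & Theorem~\ref{thm:nn}\\
non-commuting & line, range $O_\eps(L^3)$ & $K\ge(1-\eps)\Kmax(R,L)$ is attained & Theorem~\ref{thm:range}\\
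\bottomrule
\end{tabular}}
\caption{Frequency spectra of local generators. Here $K=K(\Omega)$, and $\Kmax(R,L)$ is its maximum over unrestricted generators. In the first three rows the block size divides $R$. ``Classical type'' refers to the three classes named in (3).}
\label{tab:overview}
\end{table}

The proofs combine several classical ideas. We solve the chains by the Jordan--Wigner transformation \cite{LSM} and design them by reconstructing Jacobi and band matrices from interlacing spectra \cite{Hochstadt,BG}. Inverse eigenvalue methods are also used to design chains for state transfer \cite{Kay}. A chain with geometrically spaced levels and a switchable boundary potential is familiar from the X-ray absorption problem \cite{OW}. The eigenvalues in (1) are built from the Moser--de Bruijn sequence \cite{Moser,deBruijn}. In (2) we use Singer difference sets \cite{Singer} and the idea of R\'edei and R\'enyi of combining a cyclic difference basis with a basis of an interval \cite{RR,Leech}. Nearly optimal cyclic difference bases of general order are the subject of \cite{Abelian}. We need bases that consist of boundedly many arithmetic progressions, and we construct them directly. The degree bound in Theorem~\ref{thm:classical} is a weighted analogue of the bound of Cutler and Radcliffe on dominating sets \cite{CR}.

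\subsection{Structure of the Paper}

Section~\ref{sec:notation} defines local generators and records the bounds that hold without locality. Section~\ref{sec:commuting} treats commuting terms, and Section~\ref{sec:noncommuting} contains the two constructions. Section~\ref{sec:examples} gives small examples. The longer proofs are in the appendices.

\section{Notations}\label{sec:notation}

We write $[n]:=\{0,\dots,n-1\}$. As in \cite{HT}, $\Z_K$ always denotes the interval $\{-K,\dots,K\}$. Sums of sets are Minkowski sums, and $cS:=\{cs\mid s\in S\}$. The Pauli matrices on qubit $j$ are $X_j,Y_j,Z_j$, and $P_j:=|1\rangle\langle1|_j$. The Kronecker sum $H\oplus H':=H\otimes\Id+\Id\otimes H'$ has spectrum $\sigma(H)+\sigma(H')$.

\begin{definition}[Local Generator]
Let $H=\sum_i h_i$, where each \textbf{term} $h_i$ is Hermitian and acts only on a specified set of qubits, its \textbf{support}.
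\begin{itemize}
\item[(a)] The \textbf{interaction graph} joins two qubits if they lie in a common support.
\item[(b)] With the qubits placed on a line, $H$ has \textbf{range} at most $r$ if every support lies within $r$ consecutive qubits.
\item[(c)] $H$ is \textbf{commuting} if its terms commute pairwise.
\item[(d)] A commuting $H$ is of \textbf{classical type} if all terms are diagonal, or all terms are real multiples of Pauli strings, or all terms act on at most two qubits.
\end{itemize}
\end{definition}

Range $2$ means nearest-neighbour interactions, and range $r$ implies degree at most $2r-2$. For a set $D$ of vertices of a graph, $\Gamma(D)$ denotes $D$ together with all its neighbours. We put $\Gamma(v):=\Gamma(\{v\})$.

Let $\Kmax(R,L)$ be the largest gap-free range of a QNN of shape $(R,L)$ with arbitrary generators. The value of the relaxed turnpike problem of size $d$ is
\begin{align*}
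 K^*(d):=\max\{K(\Delta S)\mid S\subseteq\Z,\ 1\le|S|\le d\}.
\end{align*}

\begin{lemma}[Bounds for Arbitrary Generators]\label{lem:arbitrary}
Every QNN of shape $(R,L)$ satisfies $|\Omega|\le(4^R-2^R+1)^L$. Moreover, $\Kmax(R,L)\le K^*(2^{RL})$.
\end{lemma}
\begin{proof}
A set of at most $2^R$ numbers has at most $4^R-2^R+1$ differences, which gives the first bound. For the second, write $\Omega=\Delta S$ with $S=\sum_l\sigma(H_l)$, so that $|S|\le2^{RL}$. Rounding the elements of $S$ down to integers preserves every integer difference.
\end{proof}

Let $d(K)$ be the least size of a set $S\subseteq\Z$ with $\Z_K\subseteq\Delta S$. R\'edei and R\'enyi \cite{RR} proved that $d(K)^2/K$ converges, and the limit lies between $2.434$ \cite{Leech} and $2.6571$ \cite{Golay}. Since $d(K^*(k))\le k<d(K^*(k)+1)$, the limit
\begin{align}\label{eq:kappa}
 \kappa:=\lim_{k\to\infty}\frac{K^*(k)}{k^2}\in[0.376,\,0.411]
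\end{align}
exists.

\section{Commuting Local Generators}\label{sec:commuting}

For a graph $G$ on the $R$ qubits, define
\begin{align}
 \nu(G):=\sum_{D}2^{|\Gamma(D)|},
\end{align}
where $D$ runs over all sets of qubits. This counts the ways to choose a set of spins to flip, together with the initial values of all spins that can affect the energy of the flip.

\begin{theorem}[Maximal Frequency Spectrum for Classical Type]\label{thm:classical}
Let $G$ be a graph on $R$ qubits.
\begin{itemize}
\item[(a)] Among all QNNs with $L$ layers whose generators are of classical type and have interaction graphs contained in $G$, the maximum of $|\Omega|$ is $\nu(G)^L$. It is attained with diagonal one- and two-qubit terms.
\item[(b)] If $G$ has maximum degree at most $q-1$, then
\begin{align*}
 \nu(G)\le(4^q-2^q+1)^{R/q}.
\end{align*}
Equality holds for a disjoint union of complete graphs on $q$ vertices.
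\item[(c)] For the path on $R$ vertices, the numbers $\nu_R:=\nu(G)$ satisfy
\begin{align*}
 \nu_0=1,\quad\nu_1=3,\quad\nu_2=13,\qquad \nu_R=3\nu_{R-1}+2\nu_{R-2}+4\nu_{R-3}\quad(R\ge3).
\end{align*}
Hence $\nu_R=\Theta(\rho^R)$, where $\rho\approx3.803$ is the positive root of $\rho^3=3\rho^2+2\rho+4$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:commuting}. Within this class, disjoint blocks are an optimal use of a given degree $q-1$ when $q$ divides $R$. Part (a) also shows that \eqref{eq:block} is reached without any term on more than two qubits.

For arbitrary commuting terms we obtain a weaker constant, but the loss is still exponential.

\begin{theorem}[Exponential Loss for Commuting Terms]\label{thm:commuting}
Suppose that every generator of a QNN of shape $(R,L)$ is commuting and has an interaction graph of maximum degree at most $q-1$. Then
\begin{align*}
 2K(\Omega)+1\le|\Omega|\le4^{RL}\,(1-4^{-q})^{RL/q^2}.
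\end{align*}
\end{theorem}

The reason is that a commuting generator has local ladder operators. Applying the same ladder operator to two eigenvectors preserves their energy difference, so many pairs give the same frequency. Appendix~\ref{app:commuting} contains the details.

\section{Non-Commuting Local Generators}\label{sec:noncommuting}

\subsection{Chains with Prescribed Eigenvalues}

Both constructions use a few conserved control qubits at one end of a chain of free fermions. The controls interact only with the first sites, yet they can move every single-particle energy to a prescribed value.

\begin{theorem}[Realization by a Chain]\label{thm:realization}
Let $t,n\ge1$ and $T=2^t$. For $a\in[T]$, let $\tau_a$ and $\mu^{(a)}_1,\dots,\mu^{(a)}_n$ be real numbers such that
\begin{align}\label{eq:interlace}
 \mu^{(0)}_1<\mu^{(a)}_1<\mu^{(0)}_2<\mu^{(a)}_2<\dots<\mu^{(0)}_n<\mu^{(a)}_n
 \qquad\text{for all }a\ne0.
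\end{align}
Then there is a generator $H$ on $t+n$ qubits, of range at most $t+T-1$, with
\begin{align*}
 \sigma(H)=\bigcup_{a\in[T]}\Big(\tau_a+\sum_{j=1}^n\{0,\mu^{(a)}_j\}\Big).
\end{align*}
For $t=1$ and $\tau_0=0$, it has the form
\begin{align}\label{eq:chain}
 H=\tau_1P_0+gP_0P_1+\sum_{j=1}^{n}\alpha_jP_j+\sum_{j=1}^{n-1}\gamma_j\,(X_jX_{j+1}+Y_jY_{j+1})
\end{align}
with real coefficients, where $g=\sum_j(\mu^{(1)}_j-\mu^{(0)}_j)$.
\end{theorem}

The proof, given in Appendix~\ref{app:realization}, also computes the coefficients. It remains to find sets of this form with many consecutive differences.

\subsection{Nearest-Neighbour Interactions}

With one control qubit, we distribute the powers of two alternately between the two lists of single-particle energies.

\begin{theorem}[Frequency Spectrum of the Chain Encoding]\label{thm:nn}
For every $R\ge3$ there is a generator $H$ on $R$ qubits of the form \eqref{eq:chain} with
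\begin{align*}
 \Delta\sigma(H)=\Z_{4^{R-1}+6}.
\end{align*}
Let $\beta:=4^R/2+13$ and $H_l:=\beta^{l-1}H$ for $l=1,\dots,L$. We call this the \textbf{chain encoding}. Its frequency spectrum is
\begin{align*}
 \Omega=\Z_{\frac{\beta^L-1}{2}}.
\end{align*}
\end{theorem}
\begin{proof}
Put $n=R-1\ge2$, $B=\sum_{j=1}^n\{0,4^{j-1}\}$ and $g=\max B=(4^n-1)/3$. Apply Theorem~\ref{thm:realization} with $t=1$ and
\begin{align*}
 \mu^{(0)}_j=4^{j-1},\qquad\mu^{(1)}_j=2\cdot4^{j-1},\qquad\tau_0=0,\qquad\tau_1=g+7.
\end{align*}
This gives $\sigma(H)=B\cup B'$ with $B'=g+7+2B$.

Complementing the digits shows that $g-B=B$, and expansion in base $4$ shows that $2B+B=[4^n]$. Therefore
\begin{align*}
 B'-B=7+2B+(g-B)=\{7,\dots,4^n+6\}.
\end{align*}
Since $\{0,1,4,5\}\subseteq B$, we have $1,3,4,5\in\Delta B$ and $2,6\in\Delta B'$. All eigenvalues are integers between $0$ and $3g+7=4^n+6$. Hence $\Delta\sigma(H)=\Z_{4^n+6}$. The formula for $\Omega$ follows from \eqref{eq:spectrum} and balanced expansion in base $\beta=2(4^n+6)+1$.
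\end{proof}

By Lemma~\ref{lem:arbitrary}, no choice of generators improves $|\Omega|$ or $2K(\Omega)+1$ by a factor of $2^L$ or more. The single Ising term $gP_0P_1$ is essential. Without it, the eigenvalues of \eqref{eq:chain} are the subset sums of $R$ numbers, which have at most $3^R$ differences.

\subsection{Relaxed Turnpike Problem}

More control qubits remove the remaining constant factor, up to an arbitrarily small error. The main step is a chain whose frequencies cover all residue classes with almost no redundancy.

\begin{lemma}[Cyclic Difference Bases from Chains]\label{lem:cyclic}
There is an absolute constant $T_0$ with the following property. Let $T=2^t\ge T_0$ and $2^n\ge3T\cdot T!$. Then there are a generator $H$ on $t+n$ qubits of range at most $t+T-1$ and an integer $M\ge2$ such that
\begin{itemize}
\item[(a)] $M\ge(1-4T^{-2/5})\,4^{t+n}$,
\item[(b)] $\Delta\sigma(H)\subseteq\Z_{4TM}$,
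\item[(c)] $\Delta\sigma(H)$ meets every residue class modulo $M$.
\end{itemize}
\end{lemma}

We use such chains for the low-order digits of a frequency. One small block of qubits supplies the leading digit, and property (b) keeps the carry into that digit small.

\begin{theorem}[Almost $K$-Maximal Frequency Spectrum at Finite Range]\label{thm:range}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ such that the following holds for all $R,L\ge1$.
\begin{itemize}
\item[(a)] There is a QNN of shape $(R,L)$ with generators of range at most $C_\eps L^3$ and
\begin{align*}
 K(\Omega)\ge(1-\eps)\,\Kmax(R,L).
\end{align*}
\item[(b)] There is a QNN of shape $(R,L)$ with generators of range at most $C_\eps$ and
\begin{align*}
 K(\Omega)\ge(1-\eps)^L\,\Kmax(R,L).
\end{align*}
\end{itemize}
In both parts, if $R$ exceeds the stated range, then $\Kmax(R,L)$ can be replaced by its upper bound $K^*(2^{RL})$.
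\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:range}. For $L=1$ and large $R$, the eigenvalues of a chain of fixed range thus solve the relaxed turnpike problem of size $2^R$ up to a factor $1-\eps$. By Theorem~\ref{thm:commuting}, commuting chains of the same range reach only an exponentially small fraction of this value. The constant $C_\eps$ depends on the rate of convergence in \eqref{eq:kappa}, and we do not give an explicit value.

\section{Numerical Examples}\label{sec:examples}

For $R=3$, the generator of the chain encoding is
\begin{align*}
 H=12P_0+5P_0P_1+\frac{13}{5}P_1+\frac{12}{5}P_2+\frac{\sqrt{14}}{5}\,(X_1X_2+Y_1Y_2).
\end{align*}
Its single-particle matrices for $P_0=0$ and $P_0=1$ are
\begin{align*}
 \frac15\begin{pmatrix}13&\sqrt{56}\\\sqrt{56}&12\end{pmatrix}
 \qquad\text{and}\qquad
 \frac15\begin{pmatrix}38&\sqrt{56}\\\sqrt{56}&12\end{pmatrix},
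\end{align*}
with eigenvalues $1,4$ and $2,8$. Thus $\sigma(H)=\{0,1,4,5,12,14,20,22\}$ and $\Delta\sigma(H)=\Z_{22}$. The optimum for an unrestricted generator is $K^*(8)=24$ \cite{HT}.

Table~\ref{tab:numbers} evaluates our formulas for one layer. The gain of the chain encoding is asymptotic. It exceeds $13^{R/2}$ for all $R\ge7$. At $R=12$, its gap-free interval already has more elements than the entire frequency spectrum of any commuting nearest-neighbour generator.

\begin{table}[ht]
\centering
\small
\begin{tabular}{rrrrr}
\toprule
$R$ & Disjoint pairs & Commuting, range $2$ & Chain encoding & Unrestricted\\
 & $13^{R/2}$ & $\nu_R$ & $4^R/2+13$ & $4^R-2^R+1$\\
\midrule
4 & 169 & 185 & 141 & 241\\
8 & 28,561 & 38,761 & 32,781 & 65,281\\
12 & 4,826,809 & 8,104,265 & 8,388,621 & 16,773,121\\
16 & 815,730,721 & 1,694,458,921 & 2,147,483,661 & 4,294,901,761\\
\bottomrule
\end{tabular}
\caption{The size $|\Omega|$ of the chain encoding and the maximal sizes in three classes of generators, for $L=1$.}
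\label{tab:numbers}
\end{table}

\section{Conclusion and Outlook}

Block encodings with a fixed block size fall exponentially short of $4^{RL}$ frequencies. We have shown that all commuting generators of bounded degree share this loss, and that non-commuting chains avoid it. Nearest-neighbour interactions come within a factor of two per layer of the unrestricted optimum. For a fixed number of layers, a sufficiently large constant range comes arbitrarily close to the optimal gap-free range.

As in \cite{HT}, the resource counted here is the area. This is natural when the input is the evolution time of a fixed Hamiltonian, and we claim no saving in the number of elementary gates. The coefficients of our chains are exponentially large. This cannot be avoided, since $K(\Omega)\le2\sum_l\|H_l\|$. Our results concern the frequency spectrum only and do not address trainability.

Two questions remain open. We do not know whether one fixed range gives $(1-o(1))K^*(2^R)$ for a single layer as $R\to\infty$. We also do not know whether the bound \eqref{eq:block} holds for all commuting generators of degree at most $q-1$.

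\appendix

\section{Maximality Proofs for Commuting Generators}\label{app:commuting}

We first reduce the three classes of classical type to the diagonal one. The two-qubit case is a special case of the structure theory of Bravyi and Vyalyi \cite{BV}.

\begin{lemma}\label{lem:diagonal}
Every generator of classical type is unitarily equivalent to a sum of diagonal terms whose interaction graph is contained in the original one.
\end{lemma}
\begin{proof}
\emph{Pauli strings.} Up to signs, commuting Pauli strings lie in the stabilizer group of a common stabilizer state. Every stabilizer state is mapped to a graph state by single-qubit Clifford unitaries \cite{VDD}, and these do not change supports. We may therefore assume that each string equals $\pm\prod_{v\in S}g_v$ for some set $S$. Here $g_v=X_v\prod_{u\sim v}Z_u$, with adjacency taken in the graph of the graph state. This product acts as $X$ or $Y$ on each $v\in S$, so $S$ lies in its support. Controlled-$Z$ gates followed by Hadamard gates conjugate every $g_v$ to $Z_v$. The string then becomes $\pm\prod_{v\in S}Z_v$.

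\emph{Two-qubit terms.} Merge terms with equal support. Absorb each one-qubit term into a two-qubit term containing its qubit, if there is one. The merged terms still commute, and isolated qubits can be diagonalized separately.

Fix a qubit $v$. Expand the term on an edge $\{v,u\}$ as $\sum_iA_i\otimes\sigma_i$, where $\sigma_i$ runs over $\Id,X,Y,Z$ on $u$ and the $A_i$ are Hermitian on $v$. Two different edges at $v$ share only $v$, so their coefficient matrices commute with each other. If two coefficient matrices of one edge do not commute, they generate all $2\times2$ matrices, and every other term acts trivially on $v$. In this case call $v$ private to that edge. Otherwise all coefficient matrices at $v$ commute, and we choose a basis of $v$ that diagonalizes them.

Each term is now block diagonal with respect to its non-private qubits. It is diagonalized by a unitary on its private qubits, controlled by its non-private qubits. This unitary commutes with all other terms, so we can diagonalize the terms one after another.
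\end{proof}

We use Finner's inequality \cite{Finner} in the following form. Let $f_1,\dots,f_m\ge0$ be functions of finitely many independent random variables, and suppose that each variable occurs in at most $q$ of the functions. Then
\begin{align}\label{eq:finner}
 \mathbb E\prod_i f_i\le\prod_i(\mathbb E f_i^q)^{1/q}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
(a) By Lemma~\ref{lem:diagonal}, we may assume that all terms of a generator $H$ are diagonal. Let $E(x)$ be its eigenvalue at $x\in\{0,1\}^R$. Given $x$ and $y$, put $D=\{v\mid x_v\ne y_v\}$. Only terms whose support meets $D$ contribute to $E(x)-E(y)$, and these supports lie in $\Gamma(D)$. The difference is thus determined by the pair $(D,x|_{\Gamma(D)})$. There are $\nu(G)$ such pairs, so $|\Omega|\le\nu(G)^L$.

For equality, take
\begin{align*}
 E(x)=\sum_vc_vx_v+\sum_{\{u,v\}\in G}c_{uv}x_ux_v,
\end{align*}
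where the coefficients are distinct powers of $3$. By uniqueness of balanced ternary expansions, $E(x)-E(y)$ determines $x_v-y_v$ for every vertex and $x_ux_v-y_uy_v$ for every edge. The former give $D$ and $x|_D$. If $u\notin D$ is adjacent to $v\in D$, then $x_ux_v-y_uy_v=x_u(x_v-y_v)$ gives $x_u$. Hence $|\Delta\sigma(H)|=\nu(G)$. Scaling the layers by powers of a sufficiently large integer makes all sums in \eqref{eq:spectrum} distinct.

(b) Let $D$ be a uniformly random set of qubits. Put $f_v=2$ if $D$ meets $\Gamma(v)$, and $f_v=1$ otherwise. Then $\nu(G)=2^R\,\mathbb E\prod_vf_v$. Membership of a qubit $u$ in $D$ affects $|\Gamma(u)|\le q$ of these functions, and
\begin{align*}
 \mathbb E f_v^q=2^q-(2^q-1)2^{-|\Gamma(v)|}\le2^q-1+2^{-q}.
\end{align*}
Now \eqref{eq:finner} gives $\nu(G)\le2^R(2^q-1+2^{-q})^{R/q}=(4^q-2^q+1)^{R/q}$. The complete graph on $q$ vertices has $\nu=1+(2^q-1)2^q$, and $\nu$ is multiplicative over components.

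(c) Encode $D$ as a binary word. If the word contains a one, each one contributes a factor $2$ to $2^{|\Gamma(D)|}$. A run of $\ell\ge0$ zeros contributes $2^{\min(\ell,2)}$ between two ones, and $2^{\min(\ell,1)}$ at either end. These two kinds of runs have generating functions $w(z)=(1+z+2z^2)/(1-z)$ and $(1+z)/(1-z)$. Adding the all-zero words gives
\begin{align*}
 \sum_{R\ge0}\nu_Rz^R=\frac1{1-z}+\Big(\frac{1+z}{1-z}\Big)^2\frac{2z}{1-2z\,w(z)}
 =\frac{1+2z^2}{1-3z-2z^2-4z^3}.
\end{align*}
This yields the recurrence. Its coefficients and initial values are positive, so by induction $\nu_R/\rho^R$ stays between two positive constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:commuting}]
By \eqref{eq:spectrum}, it suffices to treat one generator $H$. Choose a maximal set $I$ of qubits such that the sets $\Gamma(v)$, $v\in I$, are pairwise disjoint. Every qubit lies in $\Gamma(\Gamma(v))$ for some $v\in I$, so $|I|\ge R/q^2$.

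For each $v\in I$ we construct an operator $A_v\ne0$, supported in $\Gamma(v)$, such that
\begin{align}\label{eq:ladder}
 A_v^2=0,\qquad[H,A_v]=\delta_vA_v\quad\text{for some }\delta_v\in\R.
\end{align}
Let $H^{(v)}$ be the sum of the terms whose support contains $v$, and let $\Pi_\lambda$ be its spectral projections. The operator $H-H^{(v)}$ commutes with every $\Pi_\lambda$ and with every operator on qubit $v$. If some operator $B$ on qubit $v$ does not commute with $H^{(v)}$, then $A_v:=\Pi_\mu B\Pi_\lambda$ is nonzero for some $\mu\ne\lambda$, and \eqref{eq:ladder} holds with $\delta_v=\mu-\lambda$. Otherwise take $A_v:=|1\rangle\langle0|_v$ and $\delta_v=0$.

Let $Q_v$ be the orthogonal projection onto $(\ker A_v)^\perp$. It is a function of $A_v^\dagger A_v$ and therefore commutes with $H$. It is nonzero and supported in $\Gamma(v)$, so $2^{-R}\operatorname{tr}Q_v\ge2^{-q}$. Also $Q_vA_v=0$, because $A_v^2=0$. Operators belonging to different elements of $I$ commute, since their supports are disjoint.

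Every frequency is the energy difference of two joint eigenvectors $\psi,\phi$ of $H$ and all the $Q_v$. Suppose that $Q_v\psi=\psi$ and $Q_v\phi=\phi$ for some $v$. Then $A_v\psi$ and $A_v\phi$ are nonzero joint eigenvectors with the same energy difference. Both have $Q_v$-eigenvalue $0$, and the eigenvalues of the other projections are unchanged. After at most $|I|$ such steps, no $Q_v$ has eigenvalue $1$ on both vectors.

In a joint eigenbasis, the number of ordered pairs with this last property is
\begin{align*}
 \operatorname{tr}\prod_{v\in I}(\Id-Q_v\otimes Q_v)
 =4^R\prod_{v\in I}\big(1-(2^{-R}\operatorname{tr}Q_v)^2\big)
 \le4^R(1-4^{-q})^{R/q^2}.
\end{align*}
The equality again uses that the supports are disjoint. This number is an upper bound for $|\Delta\sigma(H)|$.
\end{proof}

\section{Proof of the Realization Theorem}\label{app:realization}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
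\emph{Rank-one perturbations.} Write $\lambda_j=\mu^{(0)}_j$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $a\ne0$, define $u_a\in\R^n$ by
\begin{align*}
 (u_a)_j^2=(\mu^{(a)}_j-\lambda_j)\prod_{i\ne j}\frac{\mu^{(a)}_i-\lambda_j}{\lambda_i-\lambda_j}.
\end{align*}
Every factor is positive by \eqref{eq:interlace}. The matrix determinant lemma gives
\begin{align*}
 \det(z-\Lambda-u_au_a^\top)=\prod_i(z-\lambda_i)-\sum_j(u_a)_j^2\prod_{i\ne j}(z-\lambda_i).
\end{align*}
This monic polynomial of degree $n$ agrees with $\prod_i(z-\mu^{(a)}_i)$ at $\lambda_1,\dots,\lambda_n$, so the two are equal. With $u_0:=0$, the matrix $\Lambda+u_au_a^\top$ has eigenvalues $\mu^{(a)}_1,\dots,\mu^{(a)}_n$ for every $a\in[T]$.

\emph{A common band form.} Let $b=T-1$. Choose orthonormal vectors $f_1,\dots,f_{\min(b,n)}$ whose span contains all $u_a$. For $j=1,\dots,n-b$ in turn, choose a unit vector $f_{j+b}$ orthogonal to its predecessors such that $\Lambda f_j\in\operatorname{span}(f_1,\dots,f_{j+b})$. Let $J$ and $V_a$ be the matrices of $\Lambda$ and $u_au_a^\top$ in this basis. Since $J$ is symmetric, $J_{ij}=0$ for $|i-j|>b$. Moreover, $(V_a)_{ij}=0$ unless $i,j\le b$.

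\emph{Passing to qubits.} On qubits $1,\dots,n$, let $c_j=Z_1\cdots Z_{j-1}|0\rangle\langle1|_j$. For a real symmetric matrix $C$, put $F(C)=\sum_{i,j}C_{ij}c_i^\dagger c_j$. The $c_j$ satisfy the canonical anticommutation relations, and the eigenvalues of $F(C)$ are the subset sums of the eigenvalues of $C$ \cite{LSM}. We have $c_j^\dagger c_j=P_j$ and, for $i<j$,
\begin{align*}
 c_i^\dagger c_j+c_j^\dagger c_i=\tfrac12\,(X_iX_j+Y_iY_j)\,Z_{i+1}\cdots Z_{j-1}.
\end{align*}
Place the $t$ control qubits directly before qubit $1$, and define
\begin{align*}
 H=\Id\otimes F(J)+\sum_{a\in[T]}|a\rangle\langle a|\otimes\big(\tau_a\Id+F(V_a)\big).
\end{align*}
The first summand has range at most $b+1\le t+b$. The second acts only on the first $t+b$ qubits of the line. When the controls are in state $|a\rangle$, $H$ acts as $\tau_a\Id+F(J+V_a)$, which has the required eigenvalues.

For $t=1$, the matrix $J$ is tridiagonal, and the only nonzero entry of $V_1$ is $(V_1)_{11}=\operatorname{tr}V_1=g$. This gives \eqref{eq:chain} with $\alpha_j=J_{jj}$ and $\gamma_j=J_{j,j+1}/2$.
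\end{proof}

\section{Maximality Proofs for Finite Range}\label{app:range}

We use two results from number theory. For every prime $\pi$ there are $\pi+1$ residues modulo $\pi^2+\pi+1$ whose differences contain every nonzero residue \cite{Singer}. For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}.

\begin{proof}[Proof of Lemma~\ref{lem:cyclic}]
Put $m=2^n$ and $Q=T!$. Choose an integer $p\equiv1\pmod Q$ with $m-3Q<p\le m-2Q$. Since $m\ge3TQ$, we have
\begin{align}\label{eq:p}
 p\ge(1-1/T)\,m\ge m/2>Q.
\end{align}
For $a\in[T]$, let $d_a:=(T+a)p+Q$. Then $d_a<2Tp$ for all $a$, and $d_0<d_a<2d_0$ for $a\ne0$.

\emph{Step 1: for $a\ne b$, the set $d_a[m]-d_b[m]$ meets every residue class modulo $p^2$.}
By symmetry, assume $a<b$. Let $e=Q/(b-a)$, which is an integer between $1$ and $Q$. The homomorphism
\begin{align*}
 \varphi:\Z^2\to\Z/p^2\Z,\qquad\varphi(x,y)=d_ax+d_by,
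\end{align*}
is onto, because $\gcd(d_a,p)=\gcd(Q,p)=1$. Since $e(d_b-d_a)=Qp$, we have
\begin{align*}
 d_a(p+e)-d_be=(T+a)p^2,\qquad d_ae+d_b(p-e)=(T+b)p^2.
\end{align*}
The kernel of $\varphi$ thus contains the linearly independent vectors $(p+e,-e)$ and $(e,p-e)$. Every residue is therefore the image of an integer point $(x,y)$ in their half-open fundamental parallelogram. Such a point satisfies
\begin{align*}
 0\le x<p+2e\le m,\qquad-e<y<p-e.
\end{align*}
Hence $d_a[m]+d_b([m]-e)$ meets every class. Since $-[m]$ is a translate of $[m]-e$, the set $d_a[m]-d_b[m]$ does so too.

\emph{Step 2: the offsets.}
If $T_0$ is large enough, there is a prime $\pi$ with $T-T^{3/5}\le\pi\le T-2$. Put $v=\pi^2+\pi+1$. Let $\tau_0,\dots,\tau_{T-1}\in[v]$ list all elements of a Singer set modulo $v$, with repetitions. As $\pi+1<T$, some element is repeated. Thus every residue modulo $v$, including zero, has the form $\tau_a-\tau_b$ with $a\ne b$.

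\emph{Step 3: the generator.}
The numbers $\mu^{(a)}_j=vd_a2^{j-1}$ satisfy \eqref{eq:interlace}, because $d_0<d_a<2d_0$ for $a\ne0$. Theorem~\ref{thm:realization} gives a generator $H$ of range at most $t+T-1$ with
\begin{align*}
 \sigma(H)=\bigcup_{a\in[T]}\big(\tau_a+vd_a[m]\big).
\end{align*}
Set $M=vp^2$. By \eqref{eq:p},
\begin{align*}
 M\ge(1-T^{-2/5})^2(1-T^{-1})^2\,T^2m^2\ge(1-4T^{-2/5})\,4^{t+n},
\end{align*}
which is (a). All eigenvalues are integers between $0$ and $2Tvpm\le4TM$, which gives (b).

For (c), let $z\in\Z$. Choose $a\ne b$ such that $z=\tau_a-\tau_b+vz'$ with $z'\in\Z$. By Step 1, there are $x,y\in[m]$ with $d_ax-d_by\equiv z'\pmod{p^2}$. The eigenvalues $\tau_a+vd_ax$ and $\tau_b+vd_by$ then have a difference congruent to $z$ modulo $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\emph{Parameters.} Let $\eta=\eps/4$. By \eqref{eq:kappa}, there is $T_1\ge T_0$, depending only on $\eps$, such that
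\begin{align}\label{eq:window}
 (1-\eta)\,\kappa\le\frac{K^*(k)}{k^2}\le\frac{\kappa}{1-\eta}\qquad\text{for all }k\ge T_1.
\end{align}
Put $L_0=L$ for part (a) and $L_0=1$ for part (b). Let $T=2^t$ be the smallest power of two with $T\ge\max\{T_1,(4L_0/\eta)^{5/2}\}$. Then $4T^{-2/5}\le\eta/L_0$ and $T\ge32/\eta$. Since \eqref{eq:window} gives $K^*(T)\ge T^2/4$, we also have
\begin{align}\label{eq:carry}
 8T\le\eta K^*(T).
\end{align}
Set $r=2t+\lceil\log_2(3T\cdot T!)\rceil$. Then $r\ge t+T-1$, and $r=O(T\log T)\le C_\eps L_0^3$ for a suitable $C_\eps$.

If $R\le r$, every generator has range at most $r$, and we take a QNN that attains $\Kmax(R,L)$. From now on, assume $R>r$.

\emph{Construction.} Apply Lemma~\ref{lem:cyclic} with $n=R-t$ for each layer $l<L$, and with $n=R-2t$ for $l=L$. Denote the resulting generators by $\tilde H_l$ and the moduli by $M_l$. Let $H^*$ be a diagonal operator on $t$ qubits with integer eigenvalues and $\Z_{K^*(T)}\subseteq\Delta\sigma(H^*)$. Define $\beta_1=1$, $\beta_{l+1}=\beta_lM_l$ and
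\begin{align*}
 H_l=\beta_l\tilde H_l\quad(l<L),\qquad H_L=\beta_L\tilde H_L\oplus\beta_{L+1}H^*.
\end{align*}
These generators act on $R$ qubits and have range at most $t+T-1\le r$. Their frequency spectrum is
\begin{align*}
 \Omega=\sum_{l=1}^L\beta_l\,\Delta\sigma(\tilde H_l)+\beta_{L+1}\,\Delta\sigma(H^*).
\end{align*}

\emph{The gap-free range.} Let $z\in\Z$. Using Lemma~\ref{lem:cyclic}(c) for $l=1,\dots,L$ in turn, we can write
\begin{align*}
 z=\sum_{l=1}^L\beta_l\omega_l+\beta_{L+1}w,\qquad\omega_l\in\Delta\sigma(\tilde H_l),\quad w\in\Z.
\end{align*}
By Lemma~\ref{lem:cyclic}(b) and $M_l\ge2$,
\begin{align*}
 \Big|\sum_{l=1}^L\beta_l\omega_l\Big|\le4T\sum_{l=1}^L\beta_{l+1}\le8T\beta_{L+1}.
\end{align*}
If $|z|\le(K^*(T)-8T)\beta_{L+1}$, it follows that $|w|\le K^*(T)$, and so $z\in\Omega$.

Lemma~\ref{lem:cyclic}(a) gives $\beta_{L+1}\ge(1-\eta/L_0)^L\,4^{RL-t}$. Using \eqref{eq:carry}, and then \eqref{eq:window} for $k=T$ and for $k=2^{RL}$, we obtain
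\begin{align*}
 K(\Omega)\ge(1-\eta)K^*(T)\,\beta_{L+1}
 &\ge(1-\eta)^2(1-\eta/L_0)^L\,\kappa\,4^{RL}\\
 &\ge(1-\eta)^3(1-\eta/L_0)^L\,K^*(2^{RL}).
\end{align*}
For $L_0=L$, the prefactor is at least $(1-\eta)^4\ge1-\eps$. For $L_0=1$, it is at least $(1-\eta)^{4L}\ge(1-\eps)^L$. Since $K^*(2^{RL})\ge\Kmax(R,L)$ by Lemma~\ref{lem:arbitrary}, all claims follow.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{SSM} M.~Schuld, R.~Sweke, J.~J.~Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, \emph{Phys. Rev. A} 103 (2021), 032430.

\bibitem{HT} P.~Holzer, I.~Turkalj, Spectral invariance and maximality properties of the frequency spectrum of quantum neural networks, arXiv:2402.14515.

\bibitem{STJ} S.~Shin, Y.~S.~Teo, H.~Jeong, Exponential data encoding for quantum supervised learning, \emph{Phys. Rev. A} 107 (2023), 012422.

\bibitem{PS} E.~Peters, M.~Schuld, Generalization despite overfitting in quantum machine learning models, \emph{Quantum} 7 (2023), 1210.

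\bibitem{KSFM} M.~Kordzanganeh, P.~Sekatski, L.~Fedichkin, A.~Melnikov, An exponentially-growing family of universal quantum circuits, \emph{Mach. Learn.: Sci. Technol.} 4 (2023), 035036.

\bibitem{CHO} M.~Czuba, P.~Holzer, H.~Z.~Y.~Oo, Benchmarking encoding families in quantum neural networks under fixed circuit area for frequency spectrum and trainability, arXiv:2603.27671.

\bibitem{Huang} Y.~Huang, Extensive entropy from unitary evolution, arXiv:2104.02053.

\bibitem{LSM} E.~Lieb, T.~Schultz, D.~Mattis, Two soluble models of an antiferromagnetic chain, \emph{Ann. Phys.} 16 (1961), 407--466.

\bibitem{Hochstadt} H.~Hochstadt, On some inverse problems in matrix theory, \emph{Arch. Math.} 18 (1967), 201--207.

\bibitem{BG} D.~Boley, G.~H.~Golub, A survey of matrix inverse eigenvalue problems, \emph{Inverse Problems} 3 (1987), 595--622.

\bibitem{Kay} A.~Kay, Perfect, efficient, state transfer and its application as a constructive tool, \emph{Int. J. Quantum Inf.} 8 (2010), 641--676.

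\bibitem{OW} L.~N.~Oliveira, J.~W.~Wilkins, New approach to the x-ray-absorption problem, \emph{Phys. Rev. B} 24 (1981), 4863.

\bibitem{Moser} L.~Moser, An application of generating series, \emph{Math. Mag.} 35 (1962), 37--38.

\bibitem{deBruijn} N.~G.~de Bruijn, Some direct decompositions of the set of integers, \emph{Math. Comp.} 18 (1964), 537--546.

\bibitem{Singer} J.~Singer, A theorem in finite projective geometry and some applications to number theory, \emph{Trans. Amer. Math. Soc.} 43 (1938), 377--385.

\bibitem{RR} L.~R\'edei, A.~R\'enyi, On the representation of the numbers $1,2,\dots,N$ by means of differences, \emph{Mat. Sbornik} 24(66) (1949), 385--389.

\bibitem{Leech} J.~Leech, On the representation of $1,2,\dots,n$ by differences, \emph{J. London Math. Soc.} 31 (1956), 160--169.

\bibitem{Abelian} \emph{Asymptotically optimal difference bases in finite abelian groups}, preprint, arXiv:2612.50646.

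\bibitem{CR} J.~Cutler, A.~J.~Radcliffe, Counting dominating sets and related structures in graphs, \emph{Discrete Math.} 339 (2016), 1593--1599.

\bibitem{Golay} M.~J.~E.~Golay, Notes on the representation of $1,2,\dots,n$ by differences, \emph{J. London Math. Soc.} (2) 4 (1972), 729--734.

\bibitem{BV} S.~Bravyi, M.~Vyalyi, Commutative version of the local Hamiltonian problem and common eigenspace problem, \emph{Quantum Inf. Comput.} 5 (2005), 187--215.

\bibitem{VDD} M.~Van den Nest, J.~Dehaene, B.~De Moor, Graphical description of the action of local Clifford transformations on graph states, \emph{Phys. Rev. A} 69 (2004), 022316.

\bibitem{Finner} H.~Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992), 1893--1901.

\bibitem{BHP} R.~C.~Baker, G.~Harman, J.~Pintz, The difference between consecutive primes, II, \emph{Proc. London Math. Soc.} 83 (2001), 532--562.

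\end{thebibliography}
\end{document}
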